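\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\Cost}{\mathsf{C}}
\newcommand{\Obl}{\mathsf{O}}
\newcommand{\Perm}{\mathsf{P}}
\newcommand{\non}{{\sim}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Supp}{\mathrm{Sup}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\Def}{\mathrm{Def}}

\begin{document}

\title{Computing with Deontic Meta-Rules by Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Meta-rules let a normative theory enact, require or permit other rules. Olivieri, Governatori, Cristani, Rotolo and Sattar defined a simple and a cautious variant of Defeasible Deontic Logic with one level of nested rules. Their main result is that the extension of a finite propositional theory of size $\Sigma$ is computable in time $O(\Sigma^5)$. Their argument rewrites the theory as conclusions are found.

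We give a short proof for both variants that leaves the theory unchanged. The proof conditions are monotone in the conclusions already drawn, so the classical bottom-up iteration is sound and complete. A count shows that it takes time $O(\Sigma^4)$. This holds whether or not three apparent misprints in the proof conditions are corrected. For the corrected conditions, sharing subformulas lowers the bound to $O(\Sigma^2)$.
\end{abstract}

\section{Introduction and Background}\label{sec:intro}

Some norms are about other norms. A constitution may forbid a certain statute, and a directive may oblige a parliament to pass one. In a rule-based language the second situation takes the form
\[
\beta\colon a \Rightarrow_\Obl (\alpha\colon p \Rightarrow_\Obl q),
\]
which says that, given $a$, the rule $\alpha$ ought to be in force. Olivieri \emph{et al.}~\cite{DMR} added such \emph{meta-rules} to Defeasible Deontic Logic~\cite{GORS}, with two accounts, \emph{simple} and \emph{cautious}, of when rules conflict.

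Their main result \cite[Theorems 3 and 4]{DMR} is that reasoning remains tractable. In either variant, the \emph{extension} of a finite theory of size $\Sigma$, that is, everything it proves or refutes about its literals and rules, can be computed in time $O(\Sigma^5)$. They use a main algorithm and seven procedures, which delete proved antecedents and discarded rules. Four lemmas bound the cost of the procedures. Correctness, whose proof is sketched, requires that the deletions preserve the extension and that every conclusion is eventually detected.

We avoid both tasks. Although the logic is non-monotonic in the \emph{theory}, its proof conditions are monotone in the \emph{earlier lines of a proof}: a rule is discarded because some line is present, never because some line is absent. It is therefore enough to extend a single proof until nothing new can be appended. For ordinary Defeasible Logic this is the bottom-up characterisation of Antoniou \emph{et al.}~\cite[Section 2.4]{Embed}. What we add is that the eighteen proof conditions of~\cite{DMR} fit one formula and its dual, with three nested quantifiers over at most $\Sigma$ objects. So there are $O(\Sigma)$ rounds, each of cost $O(\Sigma^3)$.

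We cover the whole propositional language of~\cite{DMR}: one level of nesting, defeaters, negated rules, and compensation chains that mix literals and rules. The superiority relation may have cycles and the facts may be inconsistent. We prove the result with a different algorithm and do not verify the pseudocode of~\cite{DMR}, which as printed lacks a refutation step (Remark~\ref{rem:printed}). All references to~\cite{DMR} are to its arXiv version.

\section{Synopsis and Structure of the Paper}

Section~\ref{sec:logic} defines the logic in full and relates our notation to that of~\cite{DMR}. Section~\ref{sec:algo} gives the algorithm and an example, then proves the complexity bound (Theorem~\ref{th:complexity}) and correctness (Theorem~\ref{th:correct}). These two theorems are the main result. The quadratic bound (Theorem~\ref{th:quadratic}) is a supplement on which they do not depend. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and conclude.

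\section{Defeasible Deontic Logic with Meta-Rules}\label{sec:logic}

\subsection{Basics}

A \emph{literal} is an atom or a negated atom, and a \emph{rule expression} is a rule or a negated rule. We call both \emph{items}, and write $\non x$ for the complement of an item $x$. The \emph{modes} are $\Cost$ (constitutive), $\Obl$ (obligation) and $\Perm$ (permission).

\begin{definition}[Rule]
A \emph{rule} $\rho\colon A(\rho)\hookrightarrow_\Box C(\rho)$ has a unique label $\rho$, a mode $\Box$, and an arrow that is $\Rightarrow$ (\emph{defeasible rule}) or $\leadsto$ (\emph{defeater}). Its antecedent $A(\rho)$ is a finite set of entries $x$, $\Obl x$, $\Perm x$, $\neg\Obl x$ or $\neg\Perm x$, with $x$ an item. Its consequent $C(\rho)$ is a chain of items $e_1\otimes\dots\otimes e_m$, where $m=1$ unless the arrow is $\Rightarrow_\Obl$. A rule is \emph{standard} if all its items are literals. Only standard rules may occur inside other rules.
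\end{definition}

\begin{definition}[Theory]
A \emph{theory} $D=(F,R,>)$ consists of a finite set $F$ of literals, a finite set $R$ of rules, and a binary relation $>$ on the rules that \emph{appear} in $D$, that is, belong to $R$ or occur inside a member of $R$. Its \emph{size} $\Sigma$ counts one for each occurrence of a literal or rule and two for each pair in $>$.
\end{definition}

A \emph{tagged formula} is $+\partial_\Box x$ ($x$ is proved with mode $\Box$) or $-\partial_\Box x$ ($x$ is refuted with mode $\Box$). We omit the superscript $m$ that~\cite{DMR} uses when $x$ is a rule expression. Let $B$ consist of the atoms and rules occurring anywhere in $D$ and their negations. It contains the Herbrand base of~\cite{DMR}. Let $U$ be the set of tagged formulas over $B$. Then $|B|\le 2\Sigma$ and $|U|\le 12\Sigma$.

A \emph{place} is a pair $b=(\rho,i)$, where $\rho$ appears in $D$ and $i$ is an index in its consequent $e_1\otimes\dots\otimes e_m$. We put $\rho_b=\rho$ and $x_b=e_i$, and give $b$ the mode of $\rho$. Distinct places are distinct occurrences of items, so there are at most $\Sigma$ places.

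\begin{definition}[Applicability and Discardability]\label{def:app}
The set $\Req(b)\subseteq U$ of \emph{requirements} of the place $b=(\rho,i)$ consists of
\begin{enumerate}
\item $+\partial_\Cost\rho$;
\item $+\partial_\Cost x$, $+\partial_\Box x$ or $-\partial_\Box x$ for each entry $x$, $\Box x$ or $\neg\Box x$ of $A(\rho)$, respectively;
\item for each $j<i$, the formula $+\partial_\Obl e_j$, together with $+\partial_\Cost\non e_j$ if $e_j$ is a literal and $-\partial_\Cost e_j$ if $e_j$ is a rule expression.
\end{enumerate}
Regard tagged formulas as independent Boolean variables, and let $\bar t$ be $t$ with $+$ and $-$ exchanged. That $b$ is \emph{applicable}, or \emph{discarded}, is expressed by
\[
\app(b)=\bigwedge_{t\in\Req(b)}t,\qquad \dis(b)=\bigvee_{t\in\Req(b)}\bar t .
\]
\end{definition}
This restates \cite[Definitions 14 and 15]{DMR}. By the first requirement, a nested rule can fire only after it has been proved.

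\subsection{Conflicting Rules}

Two items are \emph{opposite} if they are complementary literals, or if they are $\alpha$ and $\neg\beta$ for rules $\alpha,\beta$ that differ at most in their label.

\begin{definition}[Conflict]\label{def:conflict}
Two rule expressions \emph{conflict} in the simple variant if
\begin{enumerate}
\item they are opposite, or
\item they are rules whose consequents contain conflicting rule expressions, one in each.
\end{enumerate}
In the cautious variant there are two more clauses, to which Clause 2 also refers. Two rules with the same antecedent conflict if
\begin{enumerate}\setcounter{enumi}{2}
\item they have the same kind of arrow and complementary consequents, and their modes are equal or are $\Obl$ and $\Perm$, or
\item both have arrow $\Rightarrow_\Obl$, and either their chains first differ at a complementary pair of items or one chain is a proper prefix of the other.
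\end{enumerate}
\end{definition}
These are \cite[Definitions 16 and 17]{DMR}. From now on one variant is fixed. An item is \emph{blocked} if it is a literal whose complement is in $F$, or a rule expression that conflicts with a member of $R$.

\subsection{Proof Conditions}

An item is proved if it is given outright, or if it has an applicable supporter whose attackers are all discarded or beaten by an applicable defender. We now specify these roles.

The formula $G(\Box,x)$ says that $x$ is \emph{given} with mode $\Box$. For $\Box=\Cost$ it is the truth value of $x\in F\cup R$. For $\Box=\Obl$ it is false. For $\Box=\Perm$ it is the variable $+\partial_\Obl x$, except that it is false for rule expressions in the cautious variant.

The set $\Supp(\Box,x)$ of \emph{supporters} consists of the places $b$ of mode $\Box$ with $x_b=x$ and $\rho_b$ defeasible, except that $\Supp(\Cost,x)=\emptyset$ if $x$ is blocked.

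A place $b$ is \emph{cautious} if the variant is cautious and $x_b$ is a rule expression, and \emph{ordinary} otherwise. Its \emph{attackers} $c\in\Att(b)$, and its \emph{defenders} $d\in\Def(b,c)$ against $c$, are the places that have a mode allowed by the table and pass the test below it.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
mode of $b$ & modes of $c$ & modes of $d$\\ \hline
$\Cost$ & $\Cost$ & $\Cost$\\
$\Obl$ & $\Obl,\Perm$ & $\Obl$\\
$\Perm$ & $\Obl$, and also $\Perm$ if $b$ is cautious & $\Obl,\Perm$
\end{tabular}
\end{center}
\begin{description}
\item[$b$ ordinary.] For $c$: $x_c$ is opposite to $x_b$. For $d$: $x_d\in\{x_b,\non x_c\}$ and $\rho_d>\rho_c$.
\item[$b$ cautious.] For $c$: $x_c$ is a rule expression and $\rho_c$ conflicts with $\rho_b$. For $d$: $x_d$ is a rule expression, $\rho_d$ conflicts with $\rho_c$, and either $\rho_d>\rho_c$, or both $\rho_c\not>\rho_d$ and $x_d>x_c$.
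\end{description}

\begin{definition}[Proof Conditions]\label{def:cond}
The \emph{condition} $\Phi_t$ of $t=+\partial_\Box x$ is
\begin{equation}\label{eq:plus}
G(\Box,x)\vee\bigvee_{b\in\Supp(\Box,x)}\Bigl(\app(b)\wedge\bigwedge_{c\in\Att(b)}\bigl(\dis(c)\vee\bigvee_{d\in\Def(b,c)}\app(d)\bigr)\Bigr).
\end{equation}
The condition of $-\partial_\Box x$ is its \emph{strong negation}, obtained by exchanging $\wedge$ with $\vee$, true with false, and each variable $s$ with $\bar s$:
\begin{equation}\label{eq:minus}
\bar G(\Box,x)\wedge\bigwedge_{b\in\Supp(\Box,x)}\Bigl(\dis(b)\vee\bigvee_{c\in\Att(b)}\bigl(\app(c)\wedge\bigwedge_{d\in\Def(b,c)}\dis(d)\bigr)\Bigr).
\end{equation}
A formula \emph{holds in} a set $T$ of tagged formulas if it is true when exactly the variables in $T$ are true.
\end{definition}

\begin{definition}[Proof and Extension]
A \emph{proof} is a finite sequence of tagged formulas in which the condition of each line holds in the set of earlier lines. We write $D\vdash t$ if $t$ is a line of some proof. The \emph{extension} of $D$ is $E(D)=\{t\in U\mid D\vdash t\}$.
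\end{definition}

\begin{remark}\label{rem:reading}
Taking $\Box=\Cost,\Obl,\Perm$ in Definition~\ref{def:cond} gives Definitions 7--9 of~\cite{DMR} for literals, Definitions 18--20 for rule expressions in the simple variant, and Definitions 21--23 for those in the cautious variant. When consequents are chains, we read the comparison $C(\zeta)>C(\gamma)$ as $x_d>x_c$, as the procedure \textsc{CheckRule} of~\cite{DMR} does.

Apart from stray variable names, we have corrected three apparent misprints. Definition 9 compares the defender with the supporter, whereas \cite{GORS} and the procedure \textsc{CheckLiteral} compare it with the attacker. The negative half of Definition 21 has an ``or'' for an ``and'', and that of Definition 22 has an ``applicable'' for a ``discarded''; both go against the strong negation principle adopted in~\cite{DMR}. The main result does not depend on these corrections (Remark~\ref{rem:robust}).
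\end{remark}

\section{Algorithms}\label{sec:algo}

Algorithm~\ref{alg:sat} proceeds in rounds. Each round adds the tagged formulas whose conditions hold in the set found so far.

\begin{algorithm}[H]
\KwIn{A theory $D$ and a variant}
\KwOut{The extension $E(D)$}
$T\gets\emptyset$\;
\Repeat{$N=\emptyset$}{
  $N\gets\{t\in U\setminus T\mid \Phi_t\text{ holds in }T\}$\;
  $T\gets T\cup N$\;
}
\Return{$T$}
\caption{Saturation}\label{alg:sat}
\end{algorithm}

\subsection*{Algorithm Execution}

Let $F$ and $>$ be empty, and let $R$ consist of
\[
\beta\colon\emptyset\Rightarrow_\Cost(\alpha\colon\emptyset\Rightarrow_\Cost p),\qquad
\gamma\colon\emptyset\Rightarrow_\Cost\neg(\alpha\colon\emptyset\Rightarrow_\Cost p).
\]
In either variant, the first round finds $+\partial_\Cost\beta$ and $+\partial_\Cost\gamma$, along with some trivial refutations. The places $(\beta,1)$ and $(\gamma,1)$ are now applicable. They attack each other and have no defenders, so the second round finds $-\partial_\Cost\alpha$ and $-\partial_\Cost\neg\alpha$. This discards $(\alpha,1)$, the only supporter of $p$, and the third round finds $-\partial_\Cost p$. Neither $\alpha$ nor $\neg\alpha$ is ever proved.

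\begin{remark}\label{rem:printed}
The pseudocode of~\cite{DMR} refutes a rule in three situations only: it conflicts with a member of $R$, it has no supporter left, or a conflicting expression has just been proved. Here $\alpha$ conflicts with no member of $R$. Its supporter $\beta$ has an empty antecedent and is never deleted. Proving $\neg\alpha$ would be unsound. So that pseudocode needs a further step to obtain $-\partial_\Cost\alpha$.
\end{remark}

\subsection{Computational Properties}

As in~\cite{DMR}, handling a symbol or accessing a table entry takes constant time.

\begin{lemma}\label{lem:tables}
After $O(\Sigma^2)$ preprocessing, $G(\Box,x)$ can be found, and $b\in\Supp(\Box,x)$, $c\in\Att(b)$ and $d\in\Def(b,c)$ can be tested, in constant time.
\end{lemma}
\begin{proof}
It suffices to tabulate over $B$ membership in $F\cup R$, the relation $>$, opposition, conflict and blocking. Numbering the atoms and labels, sorting each antecedent and filling the first two tables take $O(\Sigma^2)$ time by brute force.

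Let $|\rho|$ be the number of entries in the antecedent and consequent of $\rho$, a nested rule counting as one entry. Then $\sum_\rho|\rho|\le\Sigma$. One simultaneous scan of two rules $\alpha,\beta$ decides, in time $O(|\alpha|+|\beta|)$, whether $\alpha$ and $\neg\beta$ are opposite and whether Clause 3 or 4 of Definition~\ref{def:conflict} applies. Over all pairs this costs $O(\Sigma^2)$. Nested rules are standard, so all conflicts between nested expressions are now known, and one pass over the pairs of places settles Clause 2. One pass over $B\times(F\cup R)$ finds the blocked items.\qed
\end{proof}

\begin{theorem}\label{th:complexity}
For every theory of size $\Sigma$ and either variant, Algorithm~\ref{alg:sat} terminates in time $O(\Sigma^4)$.
\end{theorem}
\begin{proof}
Every round but the last enlarges $T\subseteq U$, so there are at most $12\Sigma+1$ rounds. In a round, first evaluate $\app(b)$ and $\dis(b)$ for all places $b$, and list the sets $\Supp(\Box,x)$. This costs $O(\Sigma^2)$, since each place has $O(\Sigma)$ requirements. Then evaluate \eqref{eq:plus} and \eqref{eq:minus} by nested loops over places. A place $b$ supports at most one pair $(\Box,x)$. Hence, over all conditions together, each triple $(b,c,d)$ is visited at most twice, once for each sign. By Lemma~\ref{lem:tables} a visit takes constant time, so a round costs $O(\Sigma^3)$.\qed
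\end{proof}

\begin{theorem}\label{th:correct}
For every theory $D$ and either variant, Algorithm~\ref{alg:sat} is sound and complete: its output $T$ is $E(D)$. That is, for each sign, each mode $\Box$ and each literal or rule expression $x\in B$, we have $\pm\partial_\Box x\in T$ iff $D\vdash\pm\partial_\Box x$.
\end{theorem}
\begin{proof}
For $t\in U$, the formula $\Phi_t$ is built from constants and variables in $U$ using only $\wedge$ and $\vee$. Therefore
\begin{equation}\label{eq:mono}
\text{if $\Phi_t$ holds in $X$ and $X\cap U\subseteq Y$, then $\Phi_t$ holds in $Y$.}
\end{equation}

List $T$ round by round, in any order within a round. The condition of each line holds in the set of lines from earlier rounds, and so by \eqref{eq:mono} in the set of all earlier lines. The list is thus a proof, and $T\subseteq E(D)$.

Conversely, suppose that some proof has a line in $U\setminus T$. Let $t$ be the first such line and $X$ the set of lines before it. Then $\Phi_t$ holds in $X$ and $X\cap U\subseteq T$. By \eqref{eq:mono}, $\Phi_t$ holds in $T$. So $t\in N$ in the last round, where $N=\emptyset$, a contradiction.\qed
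\end{proof}

This completes the proof of the main result.

\begin{remark}\label{rem:robust}
The two proofs use only that the conditions are monotone, and that they nest three quantifiers over places, the outermost over $\Supp(\Box,x)$, with constant-time membership tests. All this remains true if the three misprints of Remark~\ref{rem:reading} are taken literally. It also remains true if cautious places test conflict between the items $x_b,x_c,x_d$ instead of the rules $\rho_b,\rho_c,\rho_d$, or if $G(\Perm,x)$ is $+\partial_\Obl x$ for all items; the pseudocode of~\cite{DMR} suggests both changes. Theorems~\ref{th:complexity} and~\ref{th:correct} therefore hold under each of these readings.
\end{remark}

Algorithm~\ref{alg:sat} evaluates the same subformulas many times. Avoiding the repetition, with the propagation method of Dowling and Gallier~\cite{DG}, gives a better bound.

\begin{theorem}\label{th:quadratic}
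For every theory $D$ of size $\Sigma$ and either variant, with the conditions of Definition~\ref{def:cond}, $E(D)$ can be computed in time $O(\Sigma^2)$.
\end{theorem}
\begin{proof}
We first build, in time $O(\Sigma^2)$, one circuit of $\wedge$- and $\vee$-gates that has inputs $U$ and computes every $\Phi_t$ with $t\in U$. Constants are gates without inputs. By duality it suffices to treat \eqref{eq:plus}.

The formulas $\app(b)$ and $\dis(b)$ need $O(\Sigma)$ gates with $O(\Sigma)$ inputs each. Next consider $I(b,c)=\bigvee_{d\in\Def(b,c)}\app(d)$. For cautious $b$ it depends only on $c$ and the mode of $b$, so $3\Sigma$ gates with at most $\Sigma$ inputs each suffice. For ordinary $b$ of mode $\Box$ it equals $J(\Box,c,x_b)\vee J(\Box,c,\non x_c)$, where
\[
J(\Box,c,y)=\bigvee\{\app(d)\mid x_d=y,\ \rho_d>\rho_c,\ \text{the mode of $d$ may defend $\Box$}\}.
\]
For fixed $\Box$ and $c$, each place $d$ feeds at most one of the gates $J(\Box,c,y)$, $y\in B$, so all of them are built in time $O(\Sigma)$. The rest of \eqref{eq:plus} needs a constant number of gates and wires for each pair of places and each member of $U$.

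Now turn each input $t$ into a $\vee$-gate whose only input is the gate for $\Phi_t$. Starting from the empty conjunctions, mark a $\vee$-gate once one of its inputs is marked, and a $\wedge$-gate once all are. With a queue of newly marked gates and a counter at each $\wedge$-gate, every wire is processed at most once. This takes time $O(\Sigma^2)$.

Let $M$ be the set of marked members of $U$, and $T$ the output of Algorithm~\ref{alg:sat}. The set $T$ contains every $t\in U$ whose condition holds in $T$. So, by induction on the order of marking, every marked gate holds in $T$, and $M\subseteq T$. Conversely, by induction on depth in the original circuit, every gate that holds in $M$ is marked. So $M$ contains every $t\in U$ whose condition holds in $M$. Induction on the rounds, using \eqref{eq:mono}, gives $T\subseteq M$. Hence $M=T=E(D)$.\qed
\end{proof}

\section{Related Work}\label{sec:related}

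The logic and the tractability result are due to Olivieri \emph{et al.}~\cite{DMR}, who extend the non-deontic system of~\cite{JELIA}. Computing an extension by successive simplifications of the theory goes back to Maher's linear-time algorithm for propositional Defeasible Logic~\cite{Maher}. Governatori \emph{et al.}~\cite{GORS} use that method for obligations and permissions.

The closest predecessor of our proof is the work of Antoniou, Billington, Governatori and Maher. They show that iterating a monotone operator yields exactly the conclusions of a finite propositional theory without modes or meta-rules \cite[Proposition 2.2 and Theorem 2.2]{Embed}. Theorem~\ref{th:correct} is the same idea, with \eqref{eq:mono} in place of a separate argument for each tag. The same authors introduced the strong negation principle, and observed that propositional defeasible logics given by suitably restricted meta-programs are computable in polynomial time~\cite{Flex}.

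The shared gates in Theorem~\ref{th:quadratic} play the part of the predicate \texttt{defeated} in the meta-program of Maher and Governatori~\cite{MG,Flex}. The marking procedure is linear-time Horn propagation~\cite{DG}. Governatori~\cite{ASP} has implemented Defeasible Deontic Logic as a meta-program in Answer Set Programming.

\section{Conclusions and Further Developments}\label{sec:conc}

With one level of nesting, the tractability of both variants needs no technique specific to meta-rules. Every rule that can be derived is already written in the theory, so its being in force is just one more tagged formula. Conflicts depend only on syntax and can be tabulated in advance. Saturation then computes the extension of a finite theory in time $O(\Sigma^4)$, and propagation does so in time $O(\Sigma^2)$ for the conditions of Definition~\ref{def:cond}. We leave open whether the quadratic bound can be improved.

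\end{document}
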